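\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PX}{\mathbb{P}_X}
\newcommand{\EX}{\mathbb{E}_X}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ate}{\tau_{\text{ATE}}}
\newcommand{\semi}{\Sigma_{\text{semi}}}
\DeclareMathOperator{\osc}{osc}

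\begin{document}
\title{Efficient Outcome-Free Covariate Balance without a Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balancing weights are attractive in observational research because they can be fixed before any outcome is examined. The Bregman distance weights of Josey, Juarez-Colunga, Yang and Ghosh estimate the average treatment effect consistently when the propensity score follows a logit model or the outcome regressions are linear, and efficiently when both models hold. We construct positive, exactly balancing, outcome-free weights for which neither link has to be known and one correct model is enough. The estimator is consistent without any model. Under moment conditions, it attains the semiparametric efficiency bound if the propensity score is an arbitrary monotone function of an unknown parametric index, or if each outcome regression is a sum of monotone functions of linear indices. We assume no continuity of these functions and no density for the covariates. The main step is a stratification within which the propensity score varies on average by $n^{-1/2-1/(2d)}$, up to logarithms, for a linear index in $d$ covariates. This exponent is optimal even when the link is known to be the logit. We also obtain confidence intervals that are valid uniformly over all monotone links, and show that smoothness cannot take the place of monotonicity.
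\end{abstract}

\section{Introduction}\label{intro}

When treatments are not randomized, a comparison of treated and control subjects has to account for the covariates that influenced who was treated. Weighting is an appealing way to do so because it can be completed at the design stage, with no access to the outcomes (Rubin, 2008). A registry of surgical patients, for instance, can be weighted once and then used to study readmission, mortality, and cost. The difficulty is that the weights must remove confounding for outcomes they have never seen.

Covariate balancing methods choose weights that equate selected sample moments across the treatment groups (Hainmueller, 2012; Imai and Ratkovic, 2014). Josey et al.\ (2021) express several of these methods as generalized projections under a Bregman distance. Their Theorem 2 shows that the shifted relative entropy gives a consistent estimate of the average treatment effect under either a logit propensity score or linear outcome regressions, and that the bound of Hahn (1998) is attained when both hold. Results of the same kind appear in Graham et al.\ (2012), Zhao and Percival (2017), Tan (2020), and Fan et al.\ (2023). In each case the criterion must be matched to the link function of the propensity score. Subject knowledge may indicate which covariates move a patient toward treatment, but it seldom identifies the link.

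Three lines of work weaken these requirements. Balancing a growing basis gives efficiency when the unknown functions can be approximated quickly enough (Chan et al., 2016; Wang and Zubizarreta, 2020; Han and Ding, 2026). Minimax linear weights are efficient when the outcome regression belongs to a suitably small class (Hirshberg et al., 2019; Kong, 2025). Single-index methods estimate the link together with the index, under regularity conditions on the link, the covariates, and the outcome (Huang et al., 2022; Xu and Otsu, 2022; Liu and Qin, 2024). We know of no outcome-free weights that have been shown to be root-$n$ consistent, let alone efficient, when the link is only monotone and nothing beyond moments is assumed about the covariates or the outcome regressions. In that setting the index need not be estimable at the root-$n$ rate, or even identified.

This article supplies such weights. Our main result, Theorem \ref{main}, strengthens each conclusion of Theorem 2 of Josey et al.\ (2021). Consistency no longer needs a model, efficiency needs one model instead of two, and the link in that model may be any monotone function. Instead of fitting the propensity score, we search for small strata in which it is nearly constant. Its variation within strata can be made smaller than $n^{-1/2}$ by a power of $n$, although the score itself cannot be estimated that accurately. The stratification weights then serve as the starting point for two Bregman projections.

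Section \ref{background} fixes the notation and assumptions. Section \ref{construction} builds the weights, and Section \ref{properties} gives their large-sample properties. Section \ref{related} compares them with existing methods, and Section \ref{discussion} describes their limitations. All proofs are in the appendix.

\section{Background and Preliminaries}\label{background}

\subsection{Notation and Definitions}

We observe $n$ independent copies of $(\X,Z,Y)$, where $\X\in\Re^d$ contains the covariates, $Z\in\{0,1\}$ is the treatment, and $Y$ is the outcome. The balance functions are $\bc(\X)=(1,\X^T)^T$. This is only a convention, because the distribution of $\X$ may be discrete or singular. We may let $\X$ list any balance functions the analyst has chosen, followed by bounded one-to-one transformations of the raw covariates, and delete redundant coordinates until the entries of $\bc(\X)$ are linearly independent. The dimension $d\ge2$ is fixed. With a single covariate, the upper bounds below hold with $d$ read as $2$.

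We write $|\cdot|$ for Euclidean length or cardinality and put $\ell=\log n$. A function $h$ is identified with the vector of values $h_i=h(\X_i)$. Let $\cH$ be the collection of sets $\{i:\mathbf{a}^T\X_i>t\}$ with $\mathbf{a}\in\Re^d$ and $t\in\Re$. We call these sets \emph{half-spaces} and denote their indicator vectors by $\one_H$. The collection is closed under complements, and $|\cH|\le(n+1)^{d+1}$ by Sauer's lemma. If $G$ is monotone, then every level set $\{i:G(\mathbf{a}^T\X_i)>t\}$ is a half-space.

\subsection{Potential Outcomes Model}

Let $Y=ZY(1)+(1-Z)Y(0)$, $\mu_z(\X)=\E[Y(z)|\X]$, and $\pi(\X)=\Pr\{Z=1|\X\}$. The estimand is $\ate=\E[Y(1)-Y(0)]$.

\begin{assumption}[Strong Ignorability]\label{sita}
$[Y(0),Y(1)]^T$ is independent of $Z$ given $\X$.
\end{assumption}

\begin{assumption}[Positivity]\label{positivity}
For some $\epsilon>0$, $\epsilon\le\pi(\X)\le1-\epsilon$ for all $\X$.
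\end{assumption}

Josey et al.\ (2021) display positivity as $0<\pi(\X)<1$ and interpret it in their text as boundedness away from zero and one. We use the latter form. The value of $\epsilon$ need not be known. Throughout, $C$ denotes a positive constant that may change between appearances and, unless stated otherwise, depends only on $d$ and $\epsilon$.

\subsection{Horvitz-Thompson Estimator}

A vector of weights $\p$ produces the estimate
\begin{equation}\label{HT}
\hat\tau(\p)=\frac1n\sum_{i=1}^n(2Z_i-1)p_iY_i .
\end{equation}
The weights are \emph{outcome-free} if they depend only on the covariates, the treatments, and independent random numbers. The benchmark for (\ref{HT}) is the average of
\[
\phi_i=\mu_1(\X_i)-\mu_0(\X_i)+\frac{Z_i[Y_i-\mu_1(\X_i)]}{\pi(\X_i)}-\frac{(1-Z_i)[Y_i-\mu_0(\X_i)]}{1-\pi(\X_i)}.
\]
The variance of $\phi_i$ is the efficiency bound of Hahn (1998),
\[
\semi=\E\left\{\frac{\V[Y(1)|\X]}{\pi(\X)}+\frac{\V[Y(0)|\X]}{1-\pi(\X)}+[\mu_1(\X)-\mu_0(\X)-\ate]^2\right\},
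\]
which is not lowered by knowledge of the propensity score.

\section{Construction of the Balancing Weights}\label{construction}

Our model for the treatment assignment restricts only the order of the propensity scores.

\begin{assumption}[Monotone Index Propensity Score]\label{mono}
For all $\X$, $\pi(\X)=F(\blam^T\X)$, where $\blam\in\Re^d$ and the nondecreasing function $F$ are unknown.
\end{assumption}

The link $F$ may have flat stretches and jumps, as it would if a clinical guideline changed the odds of treatment at a threshold of a risk score.

\subsection{Paths with Few Crossings}

Given a list of points, we say that a half-space \emph{crosses} two consecutive entries if it contains exactly one of them.

\begin{lemma}\label{path}
Any $N\ge2$ points of $\Re^d$, not necessarily distinct, can be listed so that every half-space containing $h$ of them crosses at most
\[
CN^{1/2-1/d}(\log N)^2\sqrt{\min(h,N-h)}
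\]
consecutive pairs, where $C$ depends only on $d$.
\end{lemma}

Paths with few crossings are due to Chazelle and Welzl (1989). Bounds that depend on $h$ were obtained by Har-Peled and Sharir (2011) in the plane and by Sharir and Zaban (2013) in higher dimensions. The appendix proves the form we need by a greedy construction. It combines the reweighting argument of Chazelle and Welzl with the sampling technique of Clarkson and Shor (1989) and a vertex count in the manner of Seidel (1995).

\subsection{Selecting the Strata}\label{strata}

Set $N=\lfloor\sqrt n\rfloor$ and $k=\lceil\ell^2\rceil$, with $n$ large enough that $k\le N$. To \emph{cut} a list into runs of length $j$ means to divide it into consecutive groups of size $j$, the last of which absorbs the remainder.

Let $\cR$ be the set of orderings obtained by sorting the units by increasing $\mathbf{a}^T\X_i$ for some $\mathbf{a}\in\Re^d$, with ties broken by label. Such an ordering is determined by the pairs $i<j$ with $\mathbf{a}^T(\X_i-\X_j)>0$, so Sauer's lemma gives $|\cR|\le n^{2d}$. Each $\sigma\in\cR$ defines a stratification in two stages. First, cut $\sigma$ into runs of length $N$, which we call \emph{slabs}. Second, list the units of each slab as in Lemma \ref{path} and cut that list into runs of length $k$. These runs are the \emph{strata} of $\sigma$. We measure the variation of a vector $\bv$ within the strata $B$ by
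\[
\omega_\sigma(\bv)=\frac1n\sum_B|B|\osc_B\bv,\qquad\text{where}\quad\osc_B\bv=\max_{i\in B}v_i-\min_{i\in B}v_i .
\]

To choose $\sigma$, we ask whether a second ordering $\sigma'$ can still predict treatment inside its slabs. For a slab $S$ of $\sigma$, define $g_S(r)=\sqrt{\min(r,|S|-r)}$. If unit $i$ has rank $r$ within $S$ according to $\sigma'$, give it the score $a_i(\sigma,\sigma')=g_S(r-1)-g_S(r)$. With $b_n=n^{1/4}\ell^2$, put
\begin{equation}\label{gibbs}
T(\sigma;\bv)=\max_{\sigma'\in\cR}\sum_{i=1}^na_i(\sigma,\sigma')v_i,
\qquad
\rho(\sigma;\bv)=\frac{\exp[-T(\sigma;\bv)/b_n]}{\sum_{\sigma'\in\cR}\exp[-T(\sigma';\bv)/b_n]} .
\end{equation}
We draw $\hat\sigma$ from the distribution $\rho(\cdot\,;\Z)$, where $\Z=(Z_1,\ldots,Z_n)^T$.

The scores are designed to match the square root in Lemma \ref{path}. Under Assumption \ref{mono}, $T(\sigma;\pi)$ is exactly the quantity through which that lemma bounds $\omega_\sigma(\pi)$. Since it is also a maximum of linear functions of $\pi$, it is well estimated by $T(\sigma;\Z)$. Drawing $\hat\sigma$ at random makes the strata almost independent of the treatments given the covariates, so the sample does not have to be split.

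\begin{theorem}\label{balance}
For all large $n$ and all values of $\X_1,\ldots,\X_n$, the following hold with $C$ depending only on $d$:
\begin{enumerate}
\item For every $\sigma\in\cR$ and $H\in\cH$, $\omega_\sigma(\one_H)\le Cn^{-1/(2d)}\ell^4$;
\item Under Assumption \ref{mono}, with conditional probability at least $1-Cn^{-2}$,
\[
\omega_{\hat\sigma}(\pi)\le Cn^{-1/2-1/(2d)}\ell^7 .
\]
\end{enumerate}
\end{theorem}

The exponent in part 2 cannot be improved, even by an analyst who knows the link and the covariate distribution and is willing to use strata of size two.

\begin{prop}\label{lower}
Let $\X$ be uniform on $[0,1]^d$. Consider any rule, possibly randomized, that uses the covariates and treatments to partition the units into strata of size at least two. Let $\omega$ denote the variation within these strata. For each $n$ there is a model $\operatorname{logit}[\pi(\X)]=\blam^T\X$ with $|\blam|\le2$ under which
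\[
\Pr\left\{\omega(\pi)\ge C^{-1}n^{-1/2-1/(2d)}\right\}\ge\frac1{4d}.
\]
\end{prop}

\subsection{Generalized Projections}

For unit $i$ in stratum $B$ of $\hat\sigma$, define the stratification weight
\[
q_i=\frac{|B|}{|\{j\in B:Z_j=Z_i\}|}.
\]
Fix any $f$ with a continuous, positive second derivative on $(0,\infty)$, and let $D_f(p\,\|\,q)=f(p)-f(q)-f'(q)(p-q)$ be its Bregman distance. The unnormalized relative entropy and the Euclidean distance both qualify. The imbalance of $\bv$ between the weighted group $z$ and the full sample is
\[
\Delta_z(\p;\bv)=\frac1n\sum_{i=1}^n\left[1\{Z_i=z\}p_i-1\right]v_i .
\]
Put $\delta_n=n^{-1/2-1/(5d)}$ and $M_z=2\max\{q_i:Z_i=z\}$. Separately for $z=0,1$, let $\tilde\p$ solve the problem to
\begin{equation}\label{first}
\begin{split}
\text{minimize}&\quad\sum_{\{i:Z_i=z\}}D_f(p_i\,\|\,q_i)\\
\text{subject to}&\quad|\Delta_z(\p;\one_H)|\le\delta_n\enskip\text{for all}\enskip H\in\cH,\qquad1\le p_i\le M_z .
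\end{split}
\end{equation}
The balancing weights $\hat\p$ then solve the problem to
\begin{equation}\label{second}
\begin{split}
\text{minimize}&\quad\sum_{\{i:Z_i=z\}}D_f(p_i\,\|\,\tilde p_i)\\
\text{subject to}&\quad\Delta_z(\p;c_j)=0\enskip\text{for}\enskip j=1,\ldots,d+1,\qquad1/2\le p_i\le2M_z .
\end{split}
\end{equation}
The equalities in (\ref{second}) are the exact three-way balance constraints used in Theorem 2 of Josey et al.\ (2021). If either problem is infeasible, we set $\hat\p=\q$.

\section{Large-Sample Properties}\label{properties}

\subsection{Double-Robustness and Efficiency}

We also enlarge the outcome model.

\begin{assumption}[Additive Index Outcomes]\label{ridge}
For $z=0,1$,
\[
\mu_z(\X)=\bc(\X)^T\boldsymbol\beta_z+\sum_{j=1}^JG_{zj}(\boldsymbol\alpha_{zj}^T\X),
\]
where the integer $J\ge0$, the coefficients, and the monotone functions $G_{zj}$ are unknown. If $J\ge1$, then $|\X|$ and every $G_{zj}(\boldsymbol\alpha_{zj}^T\X)$ have finite moments of order $5d$.
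\end{assumption}

This covers generalized linear models with unknown links, as well as additive and projection pursuit models with components of bounded variation. To estimate the variance, let $\hat\mu_{zi}$ be the mean outcome of group $z$ in the stratum of unit $i$, or zero if that group is empty. Define $\hat\Sigma$ as the sample variance of
\[
\hat\phi_i=\hat\mu_{1i}-\hat\mu_{0i}+(2Z_i-1)q_i(Y_i-\hat\mu_{Z_ii}).
\]

\begin{theorem}\label{main}
Let Assumptions \ref{sita} and \ref{positivity} hold, and suppose that $\E|\X|$, $\V[Y(0)]$, and $\V[Y(1)]$ are finite. Then (\ref{first}) and (\ref{second}) are feasible with probability tending to one, and $\hat\tau=\hat\tau(\hat\p)$ has the following properties:
\begin{enumerate}
\item With no further assumptions, $\hat\tau\to_p\ate$ and $\hat\Sigma\to_p\semi$;
\item If Assumption \ref{mono} holds and $|\X|$, $\mu_0(\X)$, and $\mu_1(\X)$ have finite moments of order $d+2$, then
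\begin{equation}\label{efficient}
\sqrt n(\hat\tau-\ate)=\frac1{\sqrt n}\sum_{i=1}^n(\phi_i-\ate)+o_p(1)\to_d\mathcal N(0,\semi);
\end{equation}
\item If Assumption \ref{ridge} holds, then (\ref{efficient}) holds whatever the form of the propensity score.
\end{enumerate}
\end{theorem}

The standing moment conditions are those of Theorem 2 of Josey et al.\ (2021), and the new weights retain all three of its guarantees. Its two consistency statements are covered by part 1. Its efficiency statement is covered by part 3 with $J=0$, which needs neither the logit model nor additional moments. Part 2 is the principal advance, since there the outcome regressions are merely measurable. The choice of $f$ plays no role in any of the conclusions.

\subsection{Uniform Inference}

Theorem \ref{main} concerns a fixed distribution. For the stratification weights we can also give guarantees that hold uniformly over the link, the index, the outcome regressions, and the covariate values. Let $\PX$ and $\EX$ denote probability and expectation given $\X_1,\ldots,\X_n$. Let $\bar\tau=n^{-1}\sum_i[\mu_1(\X_i)-\mu_0(\X_i)]$, and let $z_{1-\alpha/2}$ be the standard normal quantile.

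\begin{theorem}\label{uniform}
Let Assumptions \ref{sita}--\ref{mono} hold and suppose $|Y(z)|\le1$ for $z=0,1$. For all values of the covariates:
\begin{enumerate}
\item $\EX\{[\hat\tau(\q)-\bar\tau]^2\}\le C/n$, and consequently $\E\{[\hat\tau(\q)-\ate]^2\}\le C/n$;
\item If also $\V[Y(z)|\X]\ge\epsilon$ for $z=0,1$, then
\[
\PX\left\{|\hat\tau(\q)-\bar\tau|\le z_{1-\alpha/2}(\hat\Sigma/n)^{1/2}\right\}\ge1-\alpha-o(1),
\]
where the $o(1)$ sequence depends only on $d$, $\epsilon$, and $\alpha$.
\end{enumerate}
\end{theorem}

One might suspect that Theorem \ref{uniform} holds simply because single-index models are small. It does not. The conclusion fails for smooth links that are not required to be monotone.

\begin{prop}\label{smooth}
Let $s\ge1$ be an integer, let $d>2s$, and let $\X$ be uniform on $[0,1]^d$. Consider all distributions satisfying Assumption \ref{sita} with $|Y(z)|\le1$ and $\pi(\X)=F(\blam^T\X)$, where $|\blam|=1$, $1/4\le F\le3/4$, and the first $s$ derivatives of $F$ are bounded by one in absolute value. For all large $n$ and any outcome-free weights $\p$, the supremum of $\E\{[\hat\tau(\p)-\ate]^2\}$ over these distributions is at least $\log n/(18sn)$.
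\end{prop}

\subsection{Nonlinear Indices}

Linearity of the index determines the exponent in Theorem \ref{balance}, but it is not needed for efficiency. Call a family $\mathcal G$ of real functions on $\Re^d$ a \emph{ranking model} if, for some $V$, sorting any $N\ge2$ labelled points by members of $\mathcal G$ gives at most $N^V$ orderings. Ties are again broken by label, and we require the set of orderings to be a measurable function of the points. Regression trees of bounded size and rectified linear networks of fixed architecture are ranking models, by the bounds of Goldberg and Jerrum (1995) and Sauer's lemma. So is any finite union of ranking models.

\begin{corollary}\label{ranking}
For every ranking model $\mathcal G$ there are an integer $D\ge d$ and a version of the weights for which Theorems \ref{balance}--\ref{uniform} hold with two changes. The exponents and moment conditions use $D$ in place of $d$, and Assumption \ref{mono} is replaced by $\pi(\X)=F[\eta(\X)]$ for some $\eta\in\mathcal G$ and some nondecreasing $F$.
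\end{corollary}

\section{Relationship with other Covariate Balance Methods}\label{related}

\subsection{Calibration and Minimax Linear Weights}

Chan et al.\ (2016) and Wang and Zubizarreta (2020) obtain efficiency by balancing a growing basis. For the weights implied by series regression, Han and Ding (2026) require the product of two approximation errors to be $o(n^{-1/2})$. Part 2 of Theorem \ref{main} assumes no such rate. The propensity score may jump across hyperplanes of unknown orientation, and the outcome regression may be approximable only arbitrarily slowly.

Problem (\ref{first}) is a form of minimax balancing. The principle that uniform balance over a small outcome class yields efficiency is due to Hirshberg et al.\ (2019), Hirshberg and Wager (2021), and Kong (2025), and part 3 of Theorem \ref{main} follows that principle. What is particular to our construction is that the constraints in (\ref{first}) are inactive with high probability under Assumption \ref{mono}. Protection under the outcome model therefore costs nothing under the treatment model.

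\subsection{Subclassification and Single-Index Methods}

Wang and Zhou (2016) show that subclassification on a correctly specified parametric propensity score is root-$n$ consistent when the number of subclasses grows faster than $\sqrt n$. Xu and Otsu (2022) and Liu and Qin (2024), whose model is closest to ours, group the units by an isotonic estimate of the link. With several covariates, Liu and Qin obtain efficiency when the outcome and the propensity score depend on the same index. Our second stage balances all other directions as well. It resembles matching within propensity score calipers (Rosenbaum and Rubin, 1985; Hansen, 2023), and Theorem \ref{balance} shows that it also reduces the error left by the first stage by a power of $n$.

Several ingredients of Section \ref{strata} are borrowed. Rank criteria for monotone index models go back to Han (1987), and a square-root impurity was used by Kearns and Mansour (1999) to analyze decision trees. The draw in (\ref{gibbs}) is the exponential mechanism of McSherry and Talwar (2007), used to permit reuse of the data in the spirit of Dwork et al.\ (2015).

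Kim et al.\ (2022) obtain guarantees over whole classes of propensity scores by fitting a multicalibrated outcome predictor. That route uses the outcomes, and Proposition \ref{smooth} shows that a small propensity class is not in itself enough at the design stage.

\section{Discussion}\label{discussion}

A model for the order of the propensity scores is enough to construct efficient balancing weights without looking at the outcomes. Once the weights are initialized by a suitable stratification, the Bregman distance no longer has to encode a link function.

The results have limitations. Assumption \ref{positivity} excludes, for example, a logit model with an unbounded index. The dimension is fixed, and the gain $n^{-1/(2d)}$ overtakes the logarithmic factors only in very large samples. For linear indices, the construction examines $n^{O(d)}$ orderings and half-spaces. It therefore establishes what is attainable, and we make no claim about its numerical performance. The uniform guarantees of Theorem \ref{uniform} are proved for $\q$ and not for $\hat\p$. Faster algorithms, weaker overlap conditions, and the logarithmic gap between Theorem \ref{balance} and Proposition \ref{lower} are left for future work.

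\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chan, K. C. G., Yam, S. C. P., and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{J. R. Stat. Soc. B}, 78:673--700.

Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.}, 4:467--489.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4:387--421.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. \emph{Adv. Neural Inf. Process. Syst.}, 28.

Fan, J., Imai, K., Lee, I., Liu, H., Ning, Y., and Yang, X. (2023). Optimal covariate balancing conditions in propensity score estimation. \emph{J. Bus. Econ. Stat.}, 41:97--110.

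Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18:131--148.

Graham, B. S., Pinto, C., and Egel, D. (2012). Inverse probability tilting for moment condition models with missing data. \emph{Rev. Econ. Stud.}, 79:1053--1079.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66:315--331.

Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Polit. Anal.}, 20:25--46.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. \emph{J. Econometrics}, 35:303--316.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

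Hansen, B. B. (2023). Matching calipers and the precision of index estimation. arXiv:2301.04109.

Har-Peled, S. and Sharir, M. (2011). Relative $(p,\varepsilon)$-approximations in geometry. \emph{Discrete Comput. Geom.}, 45:462--496.

Hirshberg, D. A., Maleki, A., and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.}, 49:3206--3227.

Huang, D., Gao, J., and Oka, T. (2022). Semiparametric single-index estimation for average treatment effects. arXiv:2206.08503.

Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. \emph{J. R. Stat. Soc. B}, 76:243--263.

Josey, K. P., Juarez-Colunga, E., Yang, F., and Ghosh, D. (2021). A framework for covariate balance using Bregman distances. \emph{Scand. J. Stat.}, 48:790--816. arXiv:1903.00390.

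Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. \emph{J. Comput. Syst. Sci.}, 58:109--128.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proc. Natl. Acad. Sci.}, 119:e2108097119.

Kong, J. (2025). On the asymptotics of the minimax linear estimator. arXiv:2510.16661.

Liu, Y. and Qin, J. (2024). Tuning-parameter-free propensity score matching approach for causal inference under shape restriction. \emph{J. Econometrics}, 244.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{Proc. 48th IEEE FOCS}, 94--103.

Rosenbaum, P. R. and Rubin, D. B. (1985). Constructing a control group using multivariate matched sampling methods that incorporate the propensity score. \emph{Amer. Statist.}, 39:33--38.

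Rubin, D. B. (2008). For objective causal inference, design trumps analysis. \emph{Ann. Appl. Stat.}, 2:808--840.

Seidel, R. (1995). The upper bound theorem for polytopes: an easy proof of its asymptotic version. \emph{Comput. Geom.}, 5:115--116.

Sharir, M. and Zaban, S. (2013). Output-sensitive tools for range searching in higher dimensions. arXiv:1312.6305.

Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. \emph{Biometrika}, 107:137--158.

Wang, L. and Zhou, X.-H. (2016). Robust estimation of propensity score weights via subclassification. arXiv:1602.06366v1.

Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights. \emph{Biometrika}, 107:93--105.

Xu, M. and Otsu, T. (2022). Isotonic propensity score matching. arXiv preprint.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. \emph{J. Causal Inference}, 5:20160010.
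\par}

\appendix
\section{Technical Proofs}

Throughout, $n$ is sufficiently large. We use the normalized norms $\|\bv\|_r=(n^{-1}\sum_i|v_i|^r)^{1/r}$. Given a stratification, $\bar v_B$ is the mean of $\bv$ over $B$, and $\bar\bv$ replaces each entry of $\bv$ by its stratum mean.

\subsection{Proof of Lemma \ref{path}}

\begin{proof}
In this proof, $H$ ranges over the nonempty subsets of the $N$ points that are cut off by half-spaces. We first prove the following claim. For any probability vector $(\nu_H)$ and any set $R$ of $r\ge2$ of the points, there are distinct $i,j\in R$ with
\begin{equation}\label{short}
\varrho(i,j)\equiv\sum_{H\text{ separates }i,j}\nu_H|H|^{-1/2}\le Cr^{-1/2-1/d}\log r .
\end{equation}
Let $t=c_0r^{1/d}$, where $c_0>0$ depends only on $d$ and is chosen below. Since $\varrho\le1$, we may assume that $r$ is large enough that $t\ge1$. Put $a_H=|H|/r$ and $s_H=1/(t\sqrt{a_H})$. Call $H$ \emph{small} if $s_H>1/2$ and \emph{large} otherwise. Small sets have $|H|^{1/2}<2\sqrt r/t$, so the average over $i\in R$ of
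\begin{equation}\label{smallsum}
\sum_{H\text{ small},\ H\ni i}\nu_H|H|^{-1/2}
\end{equation}
is at most $2/(t\sqrt r)$. Hence (\ref{smallsum}) is at most $8/(t\sqrt r)$ for at least $3r/4$ members of $R$.

Select each large $H$ independently with probability $1-\exp(-t\nu_H/\sqrt{a_H})$. The sum of $s_Ha_H$ over the selected sets has expectation at most one. If the large sets contribute more than $3\log r/(t\sqrt r)$ to $\varrho(i,j)$, then the probability that no selected set separates $i$ and $j$ is at most $r^{-3}$. By Markov's inequality and a union bound, there is a selection $\mathcal K$ that separates every such pair in $R$ and satisfies $\sum_{H\in\mathcal K}s_Ha_H\le2$.

Represent the members of $\mathcal K$ by open half-spaces of $\Re^d$ whose boundaries avoid the points. Enclose the points in the interior of a simplex, and add to $\mathcal K$ the $d+1$ open half-spaces exterior to its facets, with $s_H=a_H=1$. After a small perturbation, all boundary hyperplanes are in general position. They divide the simplex into cells. Define the \emph{depth} of a location in the closed simplex as the sum of $s_H$ over the members of $\mathcal K$ containing it. The average depth over $R$ is at most $2$. Thus at least $r/2$ members of $R$ have depth at most $8$ and also satisfy the bound on (\ref{smallsum}). Suppose that fewer than $r/2$ cells have depth at most $8$. Then two of these members share a cell, and for them $\varrho(i,j)\le(16+3\log r)/(t\sqrt r)$, which gives (\ref{short}).

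It remains to count the cells. Each cell of depth at most $8$ has a vertex of depth at most $8$, and each vertex touches at most $2^d$ cells. Let $V_0$ be the number of such vertices in the closed simplex. For a vertex $v$, let $K(v)$ consist of the $d$ members of $\mathcal K$ whose boundaries contain it. Retain each $H\in\mathcal K$ independently with probability $s_H$. Say that $v$ \emph{survives} if all of $K(v)$ is retained and no retained half-space contains $v$. Since $1-s\ge e^{-2s}$ on $[0,1/2]$, a vertex of depth at most $8$ survives with probability at least $e^{-16}\prod_{H\in K(v)}s_H$. As $s_H\sqrt{a_H}\ge1/t$,
\begin{equation}\label{survive}
e^{-16}t^{-d}V_0\le\E\sum_{v\text{ survives}}\ \prod_{H\in K(v)}\sqrt{a_H}.
\end{equation}

Write each half-space as $\{u_H<0\}$ with $u_H$ affine, and choose a linear function $\varphi$ taking distinct values at the vertices. For each $v$, expand $\varphi-\varphi(v)=\sum_{H\in K(v)}\gamma_Hu_H$. Split $K(v)$ into $K^-(v)=\{H:\gamma_H<0\}$ and its complement $K^+(v)$. Suppose that $v$ and $v'$ survive and $K^-(v)=K^-(v')$. Then $u_H(v')=0$ on $K^-(v)$ and $u_H(v')\ge0$ on $K^+(v)$, so $\varphi(v')\ge\varphi(v)$. By symmetry equality holds, and $v=v'$. Hence $v\mapsto K^-(v)$ is injective on the survivors. The same argument, with the inequalities reversed, applies to $K^+$. The sum in (\ref{survive}) is therefore at most
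\[
\frac12\sum_{v\text{ survives}}\Bigg[\prod_{H\in K^-(v)}a_H+\prod_{H\in K^+(v)}a_H\Bigg]\le\prod_{H\text{ retained}}(1+a_H).
\]
The right side has expectation $\prod_{H\in\mathcal K}(1+s_Ha_H)\le2^{d+1}e^2$. So at most $2^{2d+1}e^{18}c_0^dr$ cells have depth at most $8$. This is less than $r/2$ for small $c_0$, and the claim follows.

We now build a spanning tree, starting with all points active. Let $\kappa_H$ count the edges chosen so far whose endpoints $H$ separates, and take $\nu_H\propto\exp(\kappa_H|H|^{-1/2})$. Join the active pair that minimizes $\varrho$ and deactivate one of its endpoints, making all choices by label in case of ties. Since $e^x\le1+2x$ on $[0,1]$, this step multiplies $\sum_H\exp(\kappa_H|H|^{-1/2})$ by at most $1+2\varrho(i,j)$. After $N-1$ steps we have a tree in which every $H$ satisfies
\[
\frac{\kappa_H}{\sqrt{|H|}}\le(d+1)\log(N+1)+C\sum_{r=2}^Nr^{-1/2-1/d}\log r\le CN^{1/2-1/d}(\log N)^2 .
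\]
List the points in the order of their first visit by a walk that traverses each edge twice. Then $H$ crosses at most $2\kappa_H$ consecutive pairs. Applying this to both $H$ and its complement completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{balance}}

\begin{proof}
Let $\bv\in[0,1]^n$ have all its level sets $\{i:v_i>t\}$ in $\cH$. The oscillation of $\bv$ on a stratum is at most the sum of $|v_i-v_j|$ over its consecutive pairs. Each $|v_i-v_j|$ is the length of the set of $t$ whose level set separates $i$ and $j$. Strata have fewer than $2k$ units and slabs fewer than $2N$, so Lemma \ref{path} gives
\begin{equation}\label{coarea}
\omega_\sigma(\bv)\le\frac{Ck\ell^2N^{1/2-1/d}}n\,\Phi_\sigma(\bv),
\qquad
\Phi_\sigma(\bv)\equiv\int_0^1\sum_Sg_S\big(|\{i\in S:v_i>t\}|\big)\,dt .
\end{equation}
There are at most $2\sqrt n$ slabs and $g_S\le\sqrt N$. Hence $\Phi_\sigma(\one_H)\le2n^{3/4}$, which proves part 1.

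Now let Assumption \ref{mono} hold, and let $\sigma_0\in\cR$ sort the true index. Every level set of $\pi$ is a terminal segment of $\sigma_0$. The function $g_S$ is concave and symmetric and vanishes at both ends. The scores in $S$ are therefore nondecreasing in the rank, and the $h$ highest scores sum to $g_S(h)$. Consequently, the scores of any $h$ units of $S$ sum to at most $g_S(h)$, with equality when they are the last $h$ under $\sigma'$. Write $\pi_i=\int_0^11\{\pi_i>t\}\,dt$. It follows that $\sum_ia_i(\sigma,\sigma')\pi_i\le\Phi_\sigma(\pi)$, with equality at $\sigma'=\sigma_0$. That is,
\[
T(\sigma;\pi)=\Phi_\sigma(\pi)\quad\text{for all }\sigma\in\cR .
\]
A terminal segment of $\sigma_0$ splits at most one slab of $\sigma_0$, so $T(\sigma_0;\pi)\le\sqrt N$. Call $\sigma$ \emph{good} if $T(\sigma;\pi)\le\sqrt N+(2d+2)b_n\ell$. By (\ref{coarea}),
\begin{equation}\label{good}
\omega_\sigma(\pi)\le Cn^{-1/2-1/(2d)}\ell^7\quad\text{for every good }\sigma .
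\end{equation}
Any other ordering has $\rho(\sigma;\pi)\le n^{-2d-2}$, so these orderings have total mass at most $n^{-2}$ under $\rho(\cdot\,;\pi)$.

Since $(\sqrt r-\sqrt{r-1})^2\le1/r$, we have $\sum_ia_i(\sigma,\sigma')^2\le C\sqrt n\,\ell$. Apply Hoeffding's inequality and a union bound over the at most $n^{4d}$ pairs $(\sigma,\sigma')$. With conditional probability at least $1-n^{-2}$,
\[
\max_{\sigma\in\cR}|T(\sigma;\Z)-T(\sigma;\pi)|\le Cn^{1/4}\ell=Cb_n/\ell .
\]
On this event, $\rho(\sigma;\Z)\le e^{C/\ell}\rho(\sigma;\pi)$ for every $\sigma$. The distribution $\rho(\cdot\,;\pi)$ depends only on the covariates. For any statistics $W(\sigma)\in[0,1]$, which may involve the treatments and outcomes, we therefore obtain
\begin{equation}\label{transfer}
\EX W(\hat\sigma)=\EX\sum_{\sigma\in\cR}\rho(\sigma;\Z)W(\sigma)\le e^{C/\ell}\max_{\sigma\text{ good}}\EX W(\sigma)+Cn^{-2}.
\end{equation}
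Taking $W(\sigma)$ to indicate that $\sigma$ is not good proves part 2.
\end{proof}

\subsection{Proof of Proposition \ref{lower}}

\begin{proof}
Define $\eta_1(\x)=x_1$ and $\eta_j(\x)=x_1+x_j/(d\sqrt n)$ for $j=2,\ldots,d$. Let $P_j$ be the law of the covariates and treatments when the propensity score $\pi^{(j)}$ has logit $\eta_j$. Two Bernoulli laws whose logits differ by $u$ have Kullback-Leibler divergence at most $u^2/8$. By Pinsker's inequality, $P_1$ and $P_j$ are within total variation distance $1/(4d)$.

The vector $[\eta_1(\X),\ldots,\eta_d(\X)]^T$ has density at most $(d\sqrt n)^{d-1}$. Call a unit \emph{isolated} if no other unit has all $d$ indices within $h$ of its own. A unit fails to be isolated with probability at most $n(2h)^d(d\sqrt n)^{d-1}$. This is at most $1/4$ when $h=C^{-1}n^{-1/2-1/(2d)}$. With probability at least $1/2$, at least half of the units are then isolated.

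The indices lie in $[0,2]$, where the inverse logit has slope at least $1/10$. The stratum of an isolated unit contains another unit, so some $\pi^{(j)}$ oscillates by at least $h/10$ on it. Hence $\sum_j\omega(\pi^{(j)})\ge h/20$ with probability at least $1/2$. For some $j$, the event $\omega(\pi^{(j)})\ge h/(20d)$ has probability at least $1/(2d)$ under $P_1$, and therefore at least $1/(4d)$ under $P_j$.
\end{proof}

\subsection{Three Auxiliary Lemmas}

Fix $z\in\{0,1\}$. Write $A_i=1\{Z_i=z\}$, $e_i=\EX A_i$, $w_i=1/e_i$, and $\Delta=\Delta_z$. Let $\q^\sigma$ be the stratification weights of a given $\sigma\in\cR$. Let $\cF$ be the event that $|\bar A_B-\bar e_B|\le\ell^{-1/4}$ for every stratum of every $\sigma\in\cR$. Hoeffding's inequality gives $\PX(\cF^c)\le2n^{2d+1}\exp(-2\ell^{3/2})\le n^{-2}$. On $\cF$, each unit $i\in B$ with $A_i=1$ has
\begin{equation}\label{qstar}
q_i^\sigma=q_B^*\equiv\frac1{\max(\bar A_B,\epsilon/2)},
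\qquad
|q_i^\sigma-w_i|\le C\big(\ell^{-1/4}+|e_i-\bar e_B|\big).
\end{equation}
Also on $\cF$, $\Delta(\q^\sigma;\bv)=n^{-1}\sum_BU_B(\bv)$, where $U_B(\bv)=q_B^*\sum_{i\in B}A_i(v_i-\bar v_B)$.

\begin{lemma}\label{imbalance}
Fix the covariates, an ordering $\sigma$, and a vector $\bv$, and put $U=n^{-1}\sum_BU_B(\bv)$. For $1<r\le\infty$ and $x>0$,
\[
|\EX U|\le Ck\|\bv\|_r\,\omega_\sigma(\pi)^{1-1/r},
\qquad
\PX\left\{|U-\EX U|>xn^{-1/2}\|\bv-\bar\bv\|_2\right\}\le2e^{-x^2/C}.
\]
\end{lemma}

\begin{proof}
If $e_i$ were constant on $B$, then $\EX(q_B^*A_i)$ would be constant on $B$, and $U_B(\bv)$ would have mean zero. The actual law of $(A_i)_{i\in B}$ is within total variation distance $|B|\osc_B\pi$ of such a law. Since $|U_B(\bv)|\le C\sum_{i\in B}|v_i|$, we get $|\EX U_B(\bv)|\le Ck\,(\osc_B\pi)\sum_{i\in B}|v_i|$. The first bound follows from H\"older's inequality and $\osc_B\pi\le1$.

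Changing a single $A_i$ with $i\in B$ changes $nU$ by at most
\[
\frac2\epsilon|v_i-\bar v_B|+\frac4{\epsilon^2|B|}\sum_{j\in B}|v_j-\bar v_B| .
\]
The squares of these quantities sum to at most $Cn\|\bv-\bar\bv\|_2^2$. The second bound is then the bounded differences inequality.
\end{proof}

\begin{lemma}\label{dense}
If $\E[h(\X)^2]<\infty$, then $\max_{\sigma\in\cR}\|h-\bar h\|_2\to_p0$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $\X$. If $g\in L^2(P)$ is orthogonal to the indicator of every half-space of $\Re^d$, then all one-dimensional projections of the signed measure $g\,dP$ vanish. Its Fourier transform is then zero, and so is $g$. Thus, for any $\gamma>0$, some finite linear combination $h_0$ of such indicators is within $\gamma$ of $h$ in $L^2(P)$. Centering within strata is an orthogonal projection, so $\|h-\bar h\|_2\le\|h-h_0\|_2+\|h_0-\bar h_0\|_2$. The first term converges in probability to a limit of at most $\gamma$. The second tends to zero uniformly in $\sigma$ by part 1 of Theorem \ref{balance}, because $\|\one_H-\bar\one_H\|_2^2\le\omega_\sigma(\one_H)$.
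\end{proof}

\begin{lemma}\label{oracle}
With probability tending to one, there are weights $\p^\circ$ with $\max_i|p_i^\circ-w_i|\le C\ell^{-1/4}$ and $\max_{H\in\cH}|\Delta(\p^\circ;\one_H)|\le\delta_n$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the ordering by label, which corresponds to $\mathbf a=\mathbf 0$. Split each of its strata by label into halves $B'$ and $B''$ whose sizes differ by at most one. For $i\in B'$, put
\[
p_i^\circ=w_i+\frac{\sum_{j\in B''}(1-A_jw_j)}{\max\big(\sum_{j\in B'}A_j,\ \epsilon|B'|/2\big)},
\]
and define $p_i^\circ$ symmetrically on $B''$. Then $|p_i^\circ|\le C$, and independence of the halves gives $\EX(A_ip_i^\circ)=1$. By Hoeffding's inequality, with probability tending to one every maximum is attained by its first entry and every numerator is at most $\ell^{-1/4}|B|$ in absolute value. On this event the first assertion holds, and $\sum_{i\in B}A_ip_i^\circ=|B|$ for every $B$. Hence
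\[
\Delta(\p^\circ;\one_H)=\frac1n\sum_{B\text{ split by }H}\ \sum_{i\in B\cap H}(A_ip_i^\circ-1).
\]
Given the covariates, the outer sum has at most $n\omega_\sigma(\one_H)/k$ independent, centered terms, each bounded by $Ck$. Apply Hoeffding's inequality, a union bound over $\cH$, and part 1 of Theorem \ref{balance}. With probability tending to one, the right side is at most $Cn^{-1/2-1/(4d)}\ell^4\le\delta_n$ in absolute value for all $H$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Write $\|\bv\|_A^2=n^{-1}\sum_iA_iv_i^2$. Suppose that the entries of $\bv$ with $A_i=1$ are bounded by a constant with probability tending to one, and that the $\xi_i$ are independent, identically distributed, and integrable. Truncating $\xi_i$ at a large constant shows that
\begin{equation}\label{ui}
\|\bv\|_A\to_p0\quad\text{implies}\quad\frac1n\sum_{i=1}^nA_i|v_i\xi_i|\to_p0 .
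\end{equation}

\emph{Feasibility and convergence of the weights.} By (\ref{qstar}) and Lemma \ref{dense}, $\|\q-\w\|_A\to_p0$. Let $L$ be the essential supremum of $w_1$. A positive limiting fraction of the units have $A_i=1$ and $w_i>3L/4$. With probability tending to one, some of them have $q_i>2L/3$, and so $4L/3\le M_z\le4/\epsilon$. Since $1/(1-\epsilon)\le w_i\le L$, the weights $\p^\circ$ of Lemma \ref{oracle} are then feasible for (\ref{first}). For $p,q\in[1/2,8/\epsilon]$, $D_f(p\,\|\,q)$ lies between two positive multiples of $(p-q)^2$. Optimality of $\tilde\p$ therefore gives $\|\tilde\p-\q\|_A=O_p(\|\p^\circ-\q\|_A)=o_p(1)$.

Let $\bu\in\Re^{d+1}$ have entries $\Delta(\tilde\p;c_j)$. The law of large numbers gives $\Delta(\w;c_j)\to_p0$, so $\bu\to_p\mathbf0$ by (\ref{ui}). With $\bc_i=\bc(\X_i)$, the matrix $\mathbf Q=n^{-1}\sum_iA_i\bc_i\bc_i^T/|\bc_i|$ converges in probability to a positive definite limit. The weights
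\[
p_i'=\tilde p_i-\bc_i^T\mathbf Q^{-1}\bu/|\bc_i|
\]
satisfy the equalities in (\ref{second}), and $\max_i|p_i'-\tilde p_i|=O_p(|\bu|)$. They are thus feasible for (\ref{second}) with probability tending to one. Optimality of $\hat\p$ gives
\begin{equation}\label{close}
\|\hat\p-\tilde\p\|_A=O_p(|\bu|),\qquad\|\hat\p-\w\|_A\to_p0 .
\end{equation}

\emph{Part 1.} Put $\mu_i=\mu_z(\X_i)$ and $\varepsilon_i=Y_i(z)-\mu_i$. Then
\begin{equation}\label{decomp}
\frac1n\sum_iA_i\hat p_iY_i=\frac1n\sum_i(\mu_i+A_iw_i\varepsilon_i)+\frac1n\sum_iA_i(\hat p_i-w_i)\varepsilon_i+\Delta(\hat\p;\mu_z).
\end{equation}
By Assumption \ref{sita}, the $\varepsilon_i$ are independent and centered given the covariates, the treatments, and $\hat\sigma$. The middle term has conditional variance $n^{-2}\sum_iA_i(\hat p_i-w_i)^2\,\V[Y_i(z)|\X_i]$, which is $o_p(1/n)$ by (\ref{ui}). It is therefore $o_p(n^{-1/2})$. Also $\Delta(\hat\p;\mu_z)=\Delta(\w;\mu_z)+o_p(1)=o_p(1)$ by (\ref{ui}) and the law of large numbers. Subtracting (\ref{decomp}) for the two groups proves consistency. It also shows that (\ref{efficient}) holds as soon as
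\begin{equation}\label{goal}
\Delta(\hat\p;\mu_z)=o_p(n^{-1/2})\quad\text{for }z=0,1 .
\end{equation}

For the variance estimator, on $\cF$ and for $i\in B$ we have
\[
\hat\mu_{zi}-\bar\mu_B=\frac{\sum_{j\in B}A_j(\mu_j-\bar\mu_B)}{\sum_{j\in B}A_j}+\frac{\sum_{j\in B}A_j\varepsilon_j}{\sum_{j\in B}A_j}.
\]
Averaged over $i$, the square of the first term is at most $C\|\mu_z-\bar\mu_z\|_2^2$ by Jensen's inequality. The corresponding average for the second term has conditional mean at most $C(kn)^{-1}\sum_i\V[Y_i(z)|\X_i]$. Lemma \ref{dense} now gives $\|\hat\mu_z-\mu_z\|_2\to_p0$. Up to sign, group $z$ contributes
\[
(\hat\mu_{zi}-\mu_i)(1-A_iq_i)+A_i(q_i-w_i)\varepsilon_i
\]
to $\hat\phi_i-\phi_i$. Using (\ref{ui}) with $\xi_i=\varepsilon_i^2$, we conclude that $\|\hat\phi-\phi\|_2\to_p0$, and hence $\hat\Sigma\to_p\semi$.

\emph{Part 2.} For a good $\sigma$, apply Lemma \ref{imbalance} with $\bv=\one_H$, $r=\infty$, and $x=\ell$. By (\ref{good}), part 1 of Theorem \ref{balance}, and a union bound over $\cH$,
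\[
\max_{H\in\cH}|\Delta(\q^\sigma;\one_H)|\le Cn^{-1/2-1/(2d)}\ell^9+Cn^{-1/2-1/(4d)}\ell^3\le\delta_n
\]
with conditional probability at least $1-2n^{-2}$. By (\ref{transfer}), $\q$ is itself feasible for (\ref{first}) with probability tending to one, and in that case $\tilde\p=\q$.

Next, let $h(\X)$ have a finite moment of order $d+2$, and apply Lemma \ref{imbalance} with $r=d+2$. Observe that
\[
\left(\frac12+\frac1{2d}\right)\left(1-\frac1{d+2}\right)=\frac12+\frac1{2d(d+2)}.
\]
Using (\ref{transfer}) again, for every $x>0$ we have
\[
\sqrt n\,|\Delta(\q;h)|\le C\|h\|_{d+2}\,n^{-1/[2d(d+2)]}\ell^9+x\max_{\sigma\in\cR}\|h-\bar h\|_2
\]
with probability at least $1-Ce^{-x^2/C}-Cn^{-2}$. By Lemma \ref{dense}, $\Delta(\q;h)=o_p(n^{-1/2})$. Taking $h=c_j$ gives $|\bu|=o_p(n^{-1/2})$, and taking $h=\mu_z$ gives $\Delta(\tilde\p;\mu_z)=o_p(n^{-1/2})$. Now (\ref{goal}) follows from (\ref{close}) and
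\begin{equation}\label{cs}
|\Delta(\hat\p;h)-\Delta(\tilde\p;h)|\le\|\hat\p-\tilde\p\|_A\|h\|_2 .
\end{equation}

\emph{Part 3.} The linear part of $\mu_z$ is balanced exactly, which proves (\ref{goal}) when $J=0$. Let $J\ge1$, and let $h$ be a monotone function of a linear index with a finite moment of order $5d$. Then $\max_i|h_i|=o_p(n^{1/(5d)})$. Write $h_i=\min h+\int_{\min h}^{\max h}1\{h_i>t\}\,dt$. The level sets and the full sample belong to $\cH$, so the constraints in (\ref{first}) give
\[
|\Delta(\tilde\p;h)|\le3\delta_n\max_i|h_i|=o_p(n^{-1/2}).
\]
This applies to every $c_j$, so $|\bu|=o_p(n^{-1/2})$. It also applies to every $G_{zj}(\boldsymbol\alpha_{zj}^T\X)$. Equations (\ref{close}) and (\ref{cs}) again yield (\ref{goal}).
\end{proof}

\subsection{Proof of Theorem \ref{uniform}}

\begin{proof}
The error $|\hat\tau(\q^\sigma)-\bar\tau|$ never exceeds $4$. By (\ref{transfer}), it suffices to prove the two conditional bounds for a fixed good $\sigma$. All estimates below are uniform in $\sigma$, the covariates, and the distribution. For group $z$, define
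\[
W_B=q_B^*\sum_{i\in B}A_i(Y_i-\bar\mu_B),\qquad L_B=\sum_{i\in B}A_iw_i(Y_i-\bar\mu_B).
\]
On $\cF$, $\sum_iA_iq_i^\sigma Y_i-\sum_i\mu_i=\sum_BW_B$. We have $\EX L_B=0$ and $\EX W_B=\EX U_B(\mu_z)$, so Lemma \ref{imbalance} and (\ref{good}) give $\sum_B\EX W_B=o(\sqrt n)$. Moreover,
\[
W_B-L_B=(q_B^*\bar e_B-1)L_B+q_B^*\sum_{i\in B}A_i(Y_i-\bar\mu_B)(1-\bar e_Bw_i).
\]
Here $|q_B^*\bar e_B-1|\le C|\bar A_B-\bar e_B|$, $\EX(\bar A_B-\bar e_B)^4\le Ck^{-2}$, and $\EX L_B^4\le Ck^2$. The first term thus has second moment at most $C$. The second is at most $C|B|\osc_B\pi$ in absolute value. Therefore
\begin{equation}\label{linear}
\sum_B\EX(W_B-L_B)^2\le Cn/k+Ckn\,\omega_\sigma(\pi)=o(n).
\end{equation}
Let $\psi_i$ be $\phi_i$ with $\mu_0(\X_i)$ and $\mu_1(\X_i)$ replaced by their stratum means. Different strata are conditionally independent, so on $\cF$,
\[
\hat\tau(\q^\sigma)-\bar\tau=\frac1n\sum_i(\psi_i-\EX\psi_i)+R,\qquad\EX R^2=o(1/n).
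\]
The $\psi_i$ are conditionally independent and bounded by $C$. Together with $\PX(\cF^c)\le n^{-2}$ and $\V(\bar\tau)\le4/n$, this proves part 1.

For part 2, let $s_n^2$ be the average conditional variance of the $\psi_i$, which is at least $\epsilon$. By the Berry-Esseen theorem, $\sqrt n[\hat\tau(\q^\sigma)-\bar\tau]/s_n$ is asymptotically standard normal, uniformly. On $\cF$ we have $\hat\mu_{zi}-\bar\mu_B=W_B/|B|$, and (\ref{linear}) gives $\sum_B\EX W_B^2\le Cn$. Combined with (\ref{qstar}) and (\ref{good}), this shows $\|\hat\phi-\psi\|_2=o_p(1)$ uniformly. By Chebyshev's inequality, the sample variance of the $\psi_i$ equals $s_n^2$ plus the sample variance of the $\EX\psi_i$, up to $o_p(1)$. Hence $\hat\Sigma\ge s_n^2-o_p(1)$ uniformly, and the coverage bound follows.
\end{proof}

\subsection{Proof of Proposition \ref{smooth}}

\begin{proof}
Denote the supremum by $R^2$, which we may assume is finite. Take $Y(0)=0$ throughout, and let $\E_0$ refer to $\pi\equiv1/2$. Choosing $Y(1)=1$, and then choosing $Y(1)$ to be an independent random sign, gives
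\begin{equation}\label{null}
\frac1n\sum_i\E_0(Z_ip_i)\ge1-R,\qquad\sum_i\E_0(Z_ip_i^2)\le n^2R^2 .
\end{equation}
Put $\delta^2=\ell/(2sn)$ and $K=\lfloor c_0\delta^{-1/s}\rfloor$. Let $\chi$ be the cosine function rescaled to have period one. For $\mathbf m\in\{K+1,\ldots,2K\}^d$, define $g_{\mathbf m}(\x)=\chi(\mathbf m^T\x)$. If $c_0>0$ is small enough, the distribution with $\pi=(1+\delta g_{\mathbf m})/2$ and $Y(1)=g_{\mathbf m}(\X)$ belongs to the class for all large $n$. It has $\ate=0$. By a change of measure, the mean of $\hat\tau(\p)$ under this distribution is $n^{-1}\sum_i\E_0(Z_ip_iV_{i\mathbf m})$, where
\[
V_{i\mathbf m}=g_{\mathbf m}(\X_i)[1+\delta g_{\mathbf m}(\X_i)]\prod_{j\ne i}[1+\delta(2Z_j-1)g_{\mathbf m}(\X_j)].
\]
This mean is at most $R$. No two of the chosen frequencies are opposite, and none is twice another. Hence, for distinct frequencies with functions $g$ and $g'$, we have $\E(gg')=\E(g^2g')=0$ and $\E(g^2g'^2)=1/4$. For each $i$, the variables $V_{i\mathbf m}$ are therefore uncorrelated under $\E_0$. Each has mean $\delta/2$ and variance at most $4(1+\delta^2/2)^n\le4n^{1/(4s)}$. Average over $\mathbf m$, and apply (\ref{null}) and the Cauchy-Schwarz inequality, to get
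\[
R\ge\frac\delta2(1-R)-2R\left(\frac{n^{1+1/(4s)}}{K^d}\right)^{1/2}.
\]
The last factor tends to zero, because $K^d$ is of order $(n/\ell)^{d/(2s)}$ and $d\ge2s+1$. Thus $R\ge\delta/3$ for all large $n$.
\end{proof}

\subsection{Proof of Corollary \ref{ranking}}

\begin{proof}
Add to $\cR$ the orderings induced by $\mathcal G$, and let $\cH'$ consist of all terminal segments of members of $\cR$. It contains $\cH$ and the level sets of $\pi$. On any $N\ge2$ units it induces at most $(N+1)(N^V+N^{2d})$ subsets. Its Vapnik-Chervonenkis dimension, and hence that of its dual, is thus bounded in terms of $V$ and $d$. By Sauer's lemma there is an integer $D_0\ge2$, depending only on $V$ and $d$, such that any $j$ members of $\cH'$ divide the units into $O(j^{D_0})$ classes.

Chazelle and Welzl (1989) prove that, under this condition, any $N$ units can be listed so that each member of $\cH'$ crosses $O(N^{1-1/D_0}\log N)$ consecutive pairs. A set containing $h$ of the units also crosses at most $2\min(h,N-h)$ pairs. The geometric mean of these two bounds gives the conclusion of Lemma \ref{path} for $\cH'$, with $d$ replaced by $D=\max(2D_0,\lceil V\rceil+d)$. Use these lists within the slabs, and use $D$ in the definition of $\delta_n$.

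The proofs of Theorems \ref{balance}--\ref{uniform} use the form of the propensity index only through three facts. The crossing bound applies to half-spaces and to the level sets of $\pi$. The number of orderings is at most $n^{2d}$. Some ordering in $\cR$ has the level sets of $\pi$ as terminal segments. All three now hold with $D$ in place of $d$, so those proofs apply unchanged.
\end{proof}

\end{document}
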